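# Dispersion-Enabled Boundary Control of Convection-Reaction-Diffusion PDEs with a Dominant Odd Reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convection-reaction-diffusion PDEs on an interval in which a superlinear reaction outgrows the convection. We show that a third-order dispersive term, however small, lets one scalar Neumann input control them globally. The reaction is assumed to behave like $\lambda|u|^{p-1}u$ at infinity, with $p>1$. For $p=3$, the nonlinearities are assumed polynomial. Any state can then be steered, in any time, arbitrarily close to any other. It can be steered exactly onto it if the linearization at the origin is controllable, which excludes only a discrete set of values of one parameter. For $p\ne3$, the state can even follow any prescribed path, with an error that is small in $L^r$ in time for any given $r<p$. If the reaction behaves like $\lambda|u|^p$ instead, some states blow up under every input. The controls are open-loop.

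## I. Introduction and Main Result

### A. The Cardano-Lyapunov formula and superlinear reactions

Belhadjoudja, Krstić, Maghenem and Witrant [1] study the convection-reaction-diffusion (CRD) equation
$$u_t=\epsilon u_{xx}+C(u)_x+R(u),\qquad x\in(0,1),\tag{1}$$
with one Dirichlet input. Convection makes the derivative of $\int u^2$ a polynomial in that input. By solving this polynomial, they extend the universal controller of Artstein [2] and Sontag [3], and assign any decay rate for any reaction. Their test case is
$$u_t=\epsilon u_{xx}-(u^2)_x+\lambda u^3.\tag{2}$$
The conclusion of [1] applies to those closed-loop solutions that exist. It leaves open whether one boundary input can really overcome a superlinear reaction from every initial state. The paper closes by asking about higher-order equations such as Korteweg-de Vries (KdV).

Among feedback designs for such reactions are Volterra backstepping [4] and cubic boundary laws with an estimated region of attraction [5]. In [6], convection is shown to prevent blow-up when it outgrows the reaction. Global controllability of heat equations is proved in [7], [8] for reactions that are superlinear by a logarithmic factor. Recently, Lü and Wang [9] proved small-time global controllability to trajectories for $u_t=u_{xx}+u^3$. Their proof uses comparison and zero counting, which are not available at third order.

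For KdV, Rosier [10] proved local exact controllability with one Neumann input. Chapouly [11] obtained global results with several boundary inputs and an interior force. We know of no global controllability result for a KdV-type equation with a dominant superlinear source.

### B. Going beyond convection: Framework

We add a dispersion $\delta>0$ to (1) and use the actuation of [10]:
$$u_t=\delta u_{xxx}+\epsilon u_{xx}+C(u)_x+R(u),\tag{3}$$
$$u(0,t)=u(1,t)=0,\qquad u_x(0,t)=v(t).\tag{4}$$
Here $\epsilon\in\mathbb R$, $C$ is of class $C^2$, $R$ is of class $C^1$, and $R(0)=0$.

A *trajectory* on $[0,T]$ is a function $u\in C([0,T];H_0^1)\cap L^2(0,T;H^2)$ that solves (3) in distributions. Its input is $v=u_x(0,\cdot)\in L^2(0,T)$. The initial state and the input determine it (Lemma 1). We write $u(t)$ for the state at time $t$.

**Assumption 1.** There are $\lambda\ne0$ and $p>q\ge1$ such that, as $|s|\to\infty$,
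$$R(s)=\lambda|s|^{p-1}s+o(|s|^p),\qquad C(s)=O(|s|^q).\tag{5}$$
If $p=3$, then $C$ and $R$ are polynomials.

To reach targets exactly, we also need the linearization at the origin to be controllable. This is Rosier's condition:
$$\vartheta:=\frac{C'(0)}{\delta}-\frac{\epsilon^2}{3\delta^2}\notin\Big\{\frac{4\pi^2}{3}(j^2+jl+l^2):\ j,l=1,2,\dots\Big\}.\tag{6}$$
It holds whenever $C'(0)\le0$. If $\epsilon\neq0$, it also holds for all small $\delta$.

### C. Going beyond convection: Motivation

A wave of wavenumber $k$ is damped at the rate $\epsilon k^2$ and travels at the speed $3\delta k^2$. It therefore crosses the interval with an attenuation that does not depend on $k$. A fast wave $w$ sent from the boundary replaces $R(u)$, throughout the domain, by the average $\langle R(u+w)\rangle$. This is a relaxed control in the sense of [2], distributed in space. It acts because $R$ is not affine, so the reaction becomes the actuator.

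An odd reaction exerts a net force on a skewed wave. We produce skewness from a five-wave resonance, whose strength contains the factor $(p-1)(p-3)$. The cubic reaction of (2) is thus the one superlinear power that this mechanism misses. For it we bring in a large wave packet that is skewed at one instant, and we rescale the packet at that instant with a much faster wave.

Convexification by fast controls is familiar from the work of Agrachev and Sarychev [12], where the force is distributed. The closest method we know is that of [13], where a high-frequency packet gives small-time global controllability of the nonlinear Schrödinger equation. Our expansions are those of resonant geometric optics [14].

### D. Main result

**Theorem 1.** *Consider (3), (4) under Assumption 1, and let $T>0$ and $u_0,u_1\in H_0^1(0,1)$.*

*(i) For every $\eta>0$, there is a trajectory on $[0,T]$ with $u(0)=u_0$ and $\|u(T)-u_1\|_{L^2}\le\eta$.*

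*(ii) If (6) holds, there is a trajectory on $[0,T]$ with $u(0)=u_0$ and $u(T)=u_1$.*

Outside the cubic case, the whole motion can be assigned.

**Theorem 2.** *Let Assumption 1 hold with $p\ne3$. For every path $z\in C([0,T];H_0^1)$, every $r\in[1,p)$ and every $\eta>0$, there is a trajectory with $u(0)=z(0)$ and*
$$\|u-z\|_{L^r(0,T;L^\infty)}+\|u(T)-z(T)\|_{H^{3/4}}\le\eta .$$

The range of $r$ is sharp, since an $L^p$ limit of trajectories still solves (3). Oddness cannot be replaced by evenness.

**Proposition 1.** *Suppose that (5) holds with $\lambda|s|^p$ in place of $\lambda|s|^{p-1}s$. For every $T>0$, there is $u_0\in C_c^\infty(0,1)$ from which no trajectory exists on $[0,T]$.*

In particular, let $C$ and $R$ be polynomials with $\deg R>\max(1,\deg C)$, and assume (6). Then (3), (4) is globally exactly controllable in every time if and only if $\deg R$ is odd.

## II. Construction of the Controls

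We first show how fast waves average the nonlinearity. We then treat the non-cubic and cubic reactions, pass from approximate to exact control, and prove Proposition 1.

After rescaling time, we take $\delta=1$. We also take $C(0)=0$, and set
$$\mathcal A=\partial_x^3+\epsilon\partial_x^2,\qquad N(u)=C(u)_x+R(u),\qquad\gamma=-\epsilon/3 .$$
The $L^2(0,1)$ norm is $\|\cdot\|$, the mean over phase variables is $\langle\cdot\rangle$, and $K$ denotes constants. We write $\mathcal Z=C_tL^2\cap L^2_tH^1_0$.

### A. Linear estimates and averaging

Let $A$ be $\mathcal A$ on the domain $D(A)=\{y\in H^3\cap H_0^1:y_x(0)=0\}$. Following Kato [15], take the weight $\psi=e^{-bx}$, with $\frac32b+\epsilon=1$. Integration by parts gives, for $y\in H^3\cap H^1_0$,
$$\int_0^1\psi y\,\mathcal Ay\le\tfrac12y_x(0)^2-\int_0^1\psi y_x^2+K\int_0^1\psi y^2.\tag{7}$$
The adjoint $A^*$ is the image of $A$ under $x\mapsto1-x$, and obeys the mirrored estimate with weight $1/\psi$. Hence, for large $K$, the operator $K-A$ is invertible and maximal accretive in $L^2(\psi\,dx)$. Let $S(t)$ be the semigroup of $A$, and let $X_s$ be the scale of spaces with norm $\|(K-A)^{s/3}y\|$.

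Fractional domains of a maximal accretive operator are complex interpolation spaces [16]. Thus $X_s=[L^2,D(A)]_{s/3}\subset H^s$ for $0\le s\le3$. Since $H_0^3\subset D(A)\subset H^3\cap H_0^1$, we get $X_1=H_0^1$. The same argument for $A^*$ gives $X_{-1}=H^{-1}$.

For $y_t=Ay+f$ on a bounded time interval, we have
$$\|y\|_{C_tX_s}+\|y\|_{L^2_tX_{s+1}}\le K\big(\|y(0)\|_{X_s}+\|f\|_{L^2_tX_{s-1}}\big),\tag{8}$$
$$\|S(t)\|_{X_s\to X_{s'}}\le Kt^{-(s'-s)/2},\qquad s'\ge s.\tag{9}$$
Estimate (8) follows from (7) for $s=0$, and for other $s$ by applying powers of $K-A$. It gives $t\|S(t)y\|_{X_1}^2\le K\|y\|^2$, and (9) follows by iteration and interpolation. We put $Y=X_{3/4}=H_0^{3/4}\subset C[0,1]$.

**Lemma 1.** *A trajectory is determined by $u_0$ and $v$. For $u_0\in H_0^1$ and piecewise $C^1$ input, a trajectory exists and continues as long as $\|u\|_{L^\infty}$ stays bounded. Under Assumption 1 with $p=3$, it continues as long as its $\mathcal Z$ norm stays bounded.*

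*Proof.* The difference $y$ of two trajectories with the same data has its time integrals in $D(A)$. It is therefore a mild solution of $y_t=Ay+f$, with $\|f\|_{H^{-1}}\le K\|y\|$. By (8) and Gronwall's lemma, $y=0$.

For existence, subtract $v(t)x(1-x)$. The map $N:H_0^1\to L^2$ is Lipschitz on bounded sets, so (8) with $s=1$ gives a contraction for short times. The same estimate bounds the $H^1$ norm as long as $\|N(u)\|\le\ell(t)\|u\|_{H^1}$ with $\ell\in L^2$. This holds if $u$ is bounded. For $p=3$, take $\ell=K(1+\|u\|_{L^\infty}^2)$ and use $\|u\|_{L^\infty}^2\le\|u\|\|u_x\|$. ∎

Next we consider mild solutions in $C([0,T];Y)$ of
$$z_t=Az+F(x,t,z)_x+G(x,t,z),\qquad z(0)=u_0\in H_0^1.\tag{10}$$
The functions $F(x,t,s)$ and $G(x,t,s)$ are measurable. For $s$ in bounded sets, they are bounded and Lipschitz in $s$, uniformly in $(x,t)$. Solutions are unique, because $\|S(t)\|_{H^{-1}\to Y}\le Kt^{-7/8}$. A force in $L^\infty_tL^2$ can be included in $F$ through its primitive in $x$.

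We say that $(F_n,G_n)$ *converges* to $(F,G)$ if the following two properties hold.

- The pairs are bounded, uniformly in $n$, for $s$ in bounded sets.
- Whenever continuous functions $z_n$ tend uniformly to $z$, we have $F_n(\cdot,z_n)\rightharpoonup F(\cdot,z)$ and $G_n(\cdot,z_n)\rightharpoonup G(\cdot,z)$ weakly-$*$.

**Lemma 2.** *Let $(F_n,G_n)$ converge to $(F,G)$, and let (10) have a solution $z$ on $[0,T]$. Then the solutions $z_n$ exist on $[0,T]$ for large $n$, and $z_n\to z$ in $C([0,T];Y)$.*

*Proof.* Replace $s$ by its projection on $[-M,M]$, where $M=\sup|z|+1$. The truncated problems have global solutions, with sources bounded in $L^\infty_tH^{-1}$. By (9), these solutions are bounded in $X_{7/8}$, and their time derivatives are bounded in $X_{-3}$. They are thus precompact in $C([0,T];Y)$. Every limit point solves the truncated limit problem, whose only solution is $z$. The truncation is therefore inactive for large $n$. ∎

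We now introduce the waves. The characteristic roots of $\Phi'''=-ik^3\Phi$ are $ik$ and $k(\pm\sqrt3-i)/2$. For large $|k|$, this equation has a solution with
$$\Phi_k(0)=\Phi_k(1)=0,\qquad\Phi_k(x)=e^{ikx}+O\big(e^{-|k|\min(x,1-x)/2}\big).$$
A *wave train* is a family of finite sums
$$W^k=\sum_j\nu_j\operatorname{Re}\big(e^{i\varphi_j-ik_j^3t}\,\Phi_{k_j}(x)\big),$$
with $\nu_j,\varphi_j$ fixed and $|k_j|\to\infty$ as $k\to\infty$. It solves $W_t=W_{xxx}$, is uniformly bounded, and tends weakly to zero. It has the *profile* $W(x,\theta)$, with $\theta$ in a torus, if $H(x,t,W^k)\rightharpoonup\langle H(x,t,W)\rangle$ for every continuous $H$. A single wave of unit amplitude has the profile $\cos\theta$.

**Lemma 3.** *Let $a>0$, and let $I_i\subset(0,T)$ be finitely many disjoint open intervals, each assigned a wave train with profile $W_i$. Put*
$$F=\langle C(s+ae^{\gamma x}W_i)\rangle,\qquad G=\langle R(s+ae^{\gamma x}W_i)\rangle\qquad\text{for }t\in I_i,$$
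*and $(F,G)=(C,R)$ at other times. Suppose that (10) has a solution $z$ on $[0,T]$. Then there are trajectories $u=\hat z+w$ from $u_0$, with smooth inputs, such that $\hat z$ is arbitrarily close to $z$ in $C([0,T];Y)$. Moreover, $w=0$ for $t\notin\bigcup I_i$, and $|w|\le Ka$, where $K$ depends only on $\gamma$ and the amplitudes $\nu_j$.*

*Proof.* On each $I_i$, replace $a$ by a function $\tilde a\in C_c^\infty(I_i)$ with $0\le\tilde a\le a$. As $\tilde a\to a$ almost everywhere, the pairs converge. By Lemma 2, we may fix $\tilde a$ so that $z$ changes arbitrarily little.

Set $w=\tilde a(t)e^{\gamma x}W_i^k$ on $I_i$, and use the input $v=w_x(0,\cdot)$. Since $e^{-\gamma x}\mathcal Ae^{\gamma x}=\partial_x^3-3\gamma^2\partial_x-2\gamma^3$,
$$w_t-\mathcal Aw=3\gamma^2w_x+(\tilde a'-\gamma^3\tilde a)e^{\gamma x}W_i^k .$$
Hence $\hat z=u-w$ solves (10) with
$$F_k=C(s+w)-3\gamma^2w,\qquad G_k=R(s+w)-(\tilde a'-\gamma^3\tilde a)e^{\gamma x}W^k_i.$$
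These pairs converge to the averaged pair as $k\to\infty$. Lemmas 2 and 1 conclude. ∎

### B. Non-cubic reaction

We prove Theorem 2, which contains Theorem 1(i) for $p\ne3$.

*Step 1: A resonance.* The function $d(\kappa)=(2+2\kappa^3)^{1/3}-2-2\kappa$ vanishes at the root $\kappa_*=(\sqrt5-3)/2$ of $\kappa^2+3\kappa+1$, and $d'(\kappa_*)=-2-\kappa_*/2\neq0$. Given $\xi\in\mathbb R$, we can therefore choose $\kappa(k)\to\kappa_*$ with $k\,d(\kappa(k))=\xi$. Set
$$k_1=k,\qquad k_2=\kappa(k)k,\qquad k_3=(2k_1^3+2k_2^3)^{1/3}.$$
The phases $\theta_j=k_jx-k_j^3t$ satisfy
$$\theta_3=2\theta_1+2\theta_2+\xi x.$$
Since $\kappa_*$ is irrational, $|n_1k_1+n_2k_2|\to\infty$ for all integers $(n_1,n_2)\ne(0,0)$. Thus $(\theta_1,\theta_2)$ equidistributes on the torus. For any $\nu,\xi,\varphi$, we obtain a wave train with profile
$$W=\cos\theta_1+\cos\theta_2+\nu\cos(2\theta_1+2\theta_2+\phi),\qquad\phi=\xi x+\varphi.\tag{11}$$

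*Step 2: The forces it exerts.* Let $\Gamma(\phi)=\langle|W|^{p-1}W\rangle$. Reversing the phases shows that $\Gamma$ is even. Shifting them by $\pi$ shows that $\Gamma(\phi+\pi)=-\Gamma(\phi)$.

Write $\theta_{1}=\alpha+\beta$ and $\theta_2=\alpha-\beta$. As $\nu\to0$, uniformly in $\phi$,
$$\Gamma(\phi)=\nu p\,2^{p-1}\langle|\cos\beta|^{p-1}\rangle\,\langle|\cos\alpha|^{p-1}\cos4\alpha\rangle\cos\phi+o(\nu).$$
The coefficients $\omega_n=\langle|\cos\alpha|^{p-1}\cos2n\alpha\rangle$ satisfy $(p+1+2n)\omega_{n+1}=(p-1-2n)\omega_n$, by integration by parts. Hence
$$\langle|\cos\alpha|^{p-1}\cos4\alpha\rangle=\frac{(p-1)(p-3)}{(p+1)(p+3)}\langle|\cos\alpha|^{p-1}\rangle\ne0.\tag{12}$$
Fix $\nu>0$ so small that $\Gamma_1=\frac1{2\pi}\int_0^{2\pi}\Gamma(\phi)\cos\phi\,d\phi\ne0$. Then
$$\frac1{2\pi}\int_0^{2\pi}(1+\cos\varphi')\,\Gamma(\xi x+\varphi+\varphi')\,d\varphi'=\Gamma_1\cos(\xi x+\varphi).$$
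The weight $1+\cos\varphi'$ is nonnegative. By the Stone-Weierstrass theorem, the nonnegative combinations of the functions
$$f_{\xi,\varphi}(x)=\lambda e^{p\gamma x}\,\Gamma(\xi x+\varphi)\tag{13}$$
are dense in $C[0,1]$, hence in $L^2$.

*Step 3: Realizing any force.* By density, we may assume that $z=S(t)u_0+y$, where $y$ is smooth, compactly supported in $x$, and zero at $t=0$. Then
$$z_t=Az+N(z)+f,\qquad f\in C([0,T];L^2).$$
Approximate $f$ in $L_t^\infty L^2$ by a step function of time whose values are finite sums $\sum_j\rho_jf_{\xi_j,\varphi_j}$, with $\rho_j\ge0$. By Lemma 2, this changes $z$ arbitrarily little. We fix this step function.

Let $a$ be large, and divide each step into $n$ equal parts. In each part, run the train (11) with parameters $(\xi_j,\varphi_j)$ and amplitude $a$ during a fraction $\rho_ja^{-p}$ of the time. Run no train for the rest of the part. As $n\to\infty$, the pairs of Lemma 3 converge to
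$$F_a=C(s)+\sum_j\rho_ja^{-p}\big(\langle C(s+ae^{\gamma x}W_j)\rangle-C(s)\big),$$
$$G_a=R(s)+\sum_j\rho_ja^{-p}\big(\langle R(s+ae^{\gamma x}W_j)\rangle-R(s)\big).$$
By (5), as $a\to\infty$ we have $F_a\to C(s)$ and $G_a\to R(s)+\sum_j\rho_jf_{\xi_j,\varphi_j}$, uniformly for bounded $s$.

Choose $a$ and then $n$ by Lemma 2, and apply Lemma 3. We obtain a trajectory $u=\hat z+w$ with $\hat z$ as close to $z$ in $C([0,T];Y)$ as we wish. The wave $w$ vanishes at $t=T$, is bounded by $Ka$, and is present for a total time of at most $Ka^{-p}$. Hence
$$\|w\|_{L^r_tL^\infty}\le Ka^{1-p/r},$$
which is small for large $a$. This proves Theorem 2. ∎

### C. Cubic reaction

Now $C=c_1u+c_2u^2$ and $R=r_1u+r_2u^2+\lambda u^3$. The *residual* of a function $\tilde u$ is $\tilde u_t-\mathcal A\tilde u-N(\tilde u)$. We first show that states of size $k$ are uniformly stable over times of order $k^{-2}$.

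**Lemma 4.** *For each $M$ there is $K_M$ with the following property. Let $k\ge1$. Let $\tilde u\in C_tH_0^1\cap L^2_tH^2$ be defined on a time interval of length at most $Mk^{-2}$, with $|\tilde u|\le Mk$, residual $\varrho$, and $\tilde u_x(0,\cdot)$ piecewise $C^1$. Let $u_0\in H_0^1$, and suppose that*
$$\Delta:=K_M\big(\|u_0-\tilde u(0)\|+\|\varrho\|_{L^1_tL^2}\big)<1.$$
*Then the trajectory from $u_0$ with input $\tilde u_x(0,\cdot)$ exists on the whole interval, and $\|u-\tilde u\|_{\mathcal Z}\le\Delta$.*

*Proof.* Let $e=u-\tilde u$. From (7) and Young's inequality,
$$\frac12\frac d{dt}\int\psi e^2+\frac12\int\psi e_x^2\le K\Big(k^2\|e\|^2+\int e^4+\|\varrho\|\|e\|\Big).$$
While $\|e\|\le1$, we have $\int e^4\le\|e\|\|e_x\|$, which can be absorbed. Gronwall's lemma gives a factor $e^{KM}$ that does not depend on $k$. A continuity argument and Lemma 1 conclude. ∎

A single fast wave rescales the state. Put
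$$\mu(x)=\exp(3\lambda e^{2\gamma x}),\qquad s_0=\frac{r_2+2\gamma c_2}{3\lambda},\qquad\mathcal My=\mu y+(\mu-1)s_0 .$$

**Lemma 5.** *Any $u_0\in H_0^1$ can be steered arbitrarily close in $L^2$ to $\mathcal Mu_0$, in arbitrarily short time, with a smooth input.*

*Proof.* Use Lemma 3 with the profile $\cos\theta$ on $(0,T_a)$, where $T_a=2/a^2$. The averaged equation is
$$z_t=Az+N(z)+T_a^{-1}\,3\lambda e^{2\gamma x}(z+s_0).$$
By (7),
$$\frac d{dt}\int\psi z^2+\int\psi z_x^2\le KT_a^{-1}(1+\|z\|^2)+K(1+\|z\|^6).$$
For large $a$, the solution is thus bounded in $\mathcal Z$ uniformly in $a$. As in Lemma 1, it exists in $H_0^1$ up to time $T_a$. Since $\|N(z)\|\le K(1+\|z_x\|^{3/2})$, we have $N(z)\to0$ in $L^1(0,T_a;L^2)$.

Let $\bar z$ solve $\bar z'=3\lambda e^{2\gamma x}(\bar z+s_0)$ on $[0,1]$ with $\bar z(0)=u_0$, so that $\bar z(1)=\mathcal Mu_0$. As $t\to0$, $S(t)\to I$ uniformly on compact subsets of $L^2$. Duhamel's formula and Gronwall's lemma then give $\sup_t\|z(t)-\bar z(t/T_a)\|\to0$. ∎

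The next lemma describes the passage of a large packet. At its central time, the packet shifts the local mean of the state by an amount that is cubic in the packet.

**Lemma 6.** *Fix $M$, and let $J$ be a sufficiently large integer. Let*
$$h(x,\theta)=\sum_{J\le|m|<3J}h_m(x)e^{im\theta}$$
*be real, with $h_m\in C_c^\infty(0,1)$ and $\|h_m\|_{C^1}\le MJ^{-2/3}$. There are a constant $M'$ and smooth functions $\alpha_\pm,\beta_\pm$ on $[0,1]$, determined by $h$, with*
$$|\alpha_\pm-1|+|\beta_\pm|\le K_MJ^{-1/3}\log J,\tag{14}$$
*such that the following holds. For every $y\in C^\infty[0,1]$ and all large $k\in2\pi\mathbb N$, there is a smooth $\tilde u$ on $[0,1]\times[-k^{-2},k^{-2}]$ that vanishes at $x=0,1$ and satisfies $|\tilde u|\le M'k$. As $k\to\infty$, its residual tends to zero in $L^1_tL^2$, and, in $L^2$,*
$$\tilde u(0)=k\,h_\theta(x,kx)+y+o(1),\tag{15}$$
$$\tilde u(\pm k^{-2})=\alpha_\pm\Big(y-\frac\lambda3\langle h^3\rangle\Big)+\beta_\pm+o(1).\tag{16}$$

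*Proof. Step 1: The expansion.* Put $\tau=k^2t$, $\theta=kx$ and $\sigma=k^3t$. We start from $kU_0+U_1+k^{-1}U_2$. Each $U_j$ is a real trigonometric polynomial in $(\theta,\sigma)$, with coefficients that are smooth in $(x,\tau)\in[0,1]\times[-1,1]$. Define
$$\mathcal L=\partial_\sigma-\partial_\theta^3,\qquad\mathcal T=\partial_\tau-(3\partial_x+\epsilon)\partial_\theta^2 .$$
The terms of order $k^4$, $k^3$ and $k^2$ in the residual vanish if $\mathcal LU_0=0$ and
$$\mathcal LU_1+\mathcal TU_0=\mathcal F:=c_2(U_0^2)_\theta+\lambda U_0^3,\tag{17}$$
$$\begin{aligned}\mathcal LU_2+\mathcal TU_1={}&2c_2(U_0U_1)_\theta+3\lambda U_0^2U_1+c_2(U_0^2)_x+r_2U_0^2\\&+(3\partial_x^2+2\epsilon\partial_x+c_1)\partial_\theta U_0.\end{aligned}\tag{18}$$
The residual is then $O(k)$ uniformly, hence $O(k^{-1})$ in $L_t^1L^2$.

The kernel of $\mathcal L$ is spanned by $e_m=e^{i(m\theta-m^3\sigma)}$, $m\in\mathbb Z$. Let $\Pi$ be the orthogonal projection onto it. We have
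$$\begin{aligned}\mathcal L(e_le_m)&=3i\,lm(l+m)\,e_le_m,\\ \mathcal L(e_le_me_n)&=3i(l+m)(m+n)(n+l)\,e_le_me_n.\end{aligned}\tag{19}$$

*Step 2: The leading term.* Take $U_0=\sum_{J\le|m|<3J}b_me_m$, and put $E=\sum|b_m|^2$. By (19), $\Pi(U_0^2)=E$, and the projection of (17) by $\Pi$ reads
$$\partial_\tau b_m+m^2(3\partial_x+\epsilon)b_m=3\lambda(E-|b_m|^2)b_m.\tag{20}$$
We solve (20) with $b_m=imh_m$ at $\tau=0$. We impose $b_m=0$ at $x=0$ for $\tau>0$, and at $x=1$ for $\tau<0$.

Let $B=\max_m\|b_m\|_{C^1}$, so that $B\le KJ^{1/3}$ at $\tau=0$. Along characteristics, $B$ grows at an exponential rate of at most $K(J^2+JB^2)$. For large $J$, a continuity argument gives $B\le KJ^{1/3}$ for $|\tau|\le1/(3J^2)$. The speeds are at least $3J^2$, so all $b_m$ vanish at larger $|\tau|$. The solution is therefore smooth and global, and
$$E+|E_x|\le KJ^{5/3}.\tag{21}$$

*Step 3: The correctors.* Equation (17) holds with
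$$U_1=U^\perp+z+\sum_{0<|m|<15J}a_me_m,\qquad U^\perp=\mathcal L^{-1}(I-\Pi)\mathcal F,$$
for any functions $z(x,\tau)$ and $a_m(x,\tau)$. We choose their values at $\tau=0$ so that $U_1=y(x)$ at $\tau=\sigma=0$. The functions $a_m(\cdot,0)$ then have compact support in $(0,1)$.

For $l+m+n=0$, the second factor in (19) equals $-3i\,lmn$. The $\theta$-mean of $U^\perp$ at $\tau=\sigma=0$ is therefore
$$\lambda\sum_{l+m+n=0}\frac{b_lb_mb_n}{-3i\,lmn}=\frac\lambda3\langle h^3\rangle .$$
This gives
$$z(\cdot,0)=y-\frac\lambda3\langle h^3\rangle.\tag{22}$$
Since $\Pi(U_0^2)=E$, the $(\theta,\sigma)$-mean of (18) is the closed equation
$$z_\tau=3\lambda Ez+c_2E_x+r_2E+3\lambda Q,\qquad Q=\langle U_0^2U^\perp\rangle.\tag{23}$$

The other components of (18) in $\ker\mathcal L$ form a linear transport system for the $a_m$, with speeds $3m^2\ge3$. By (19), it involves no index with $|m|\ge15J$. We solve it with the same zero inflow conditions as (20). Its sources and its couplings vanish near the inflow end, and for $|\tau|\geq1/(3J^2)$. Hence the $a_m$ are smooth and vanish for $|\tau|\ge2/3$. The remaining components of (18) define $U_2$. At $\tau=\pm1$, we have $U_0=0$ and $U_1=z$.

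*Step 4: The mean hardly moves.* The operator $\mathcal L$ is skew, so $Q=-\langle P\mathcal F\rangle$, where $P=\mathcal L^{-1}(U_0^2-E)$. If $l+m\neq0$, the numbers $l+m$ and $l^3+m^3$ determine the pair $\{l,m\}$. By (19), each Fourier coefficient of $P$ with $\theta$-frequency $j\ne0$ is thus at most $KB^2/(J^2|j|)$. Those with $j=0$ vanish.

We sum over the pairs and the triples that make up $\mathcal F$. Each $j$ arises from at most $KJ^2$ triples, so
$$|Q|\le KB^4+KB^5\sum_{j=1}^{9J}\frac1j\le KJ^{5/3}\log J.\tag{24}$$
The coefficients of (23) do not depend on $y$, and vanish for $|\tau|\ge1/(3J^2)$. By (21) and (24), $z(\cdot,\pm1)=\alpha_\pm z(\cdot,0)+\beta_\pm$, where $\alpha_\pm,\beta_\pm$ satisfy (14).

*Step 5: The boundary conditions.* Let $x_b\in\{0,1\}$ and $\zeta=k(x-x_b)$, so that $\theta=\zeta$ modulo $2\pi$. At each end we add a layer $kB_0+B_1$, a function of $(\tau,\zeta,\sigma)$ that decays exponentially into the domain.

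For each nonzero $\sigma$-frequency, the operator $\partial_\sigma-\partial_\zeta^3$ has one decaying exponential solution. The trace of $U_0$ contains only nonzero $\sigma$-frequencies. We take $B_0$ to be the combination of these solutions that cancels this trace.

Let $\bar U$ be $U_0$ with $x$ frozen at $x_b$ and $\theta=\zeta$. We require
$$(\partial_\sigma-\partial_\zeta^3)B_1=(\epsilon\partial_\zeta^2-\partial_\tau)B_0+c_2\big((\bar U+B_0)^2-\bar U^2\big)_\zeta+\lambda\big((\bar U+B_0)^3-\bar U^3\big).$$
The right side is a finite sum of decaying exponentials, so there is a decaying solution. By adding decaying homogeneous solutions, we make the trace of $U_1+B_1$ independent of $\sigma$. The layers add $O(k^2e^{-\kappa|\zeta|})$ to the residual, for some $\kappa>0$. This is $O(k^{-1/2})$ in $L^1_tL^2$.

The remaining boundary value $d(t)$ is the sum of a function of $\tau$, the trace of $k^{-1}U_2$, and exponentially small terms. Thus $|d|\le K$ and $|d'|\le Kk^2$. We subtract $d(t)\chi(k^{2/3}(x-x_b))$, where $\chi$ is a smooth cutoff with $\chi(0)=1$. This adds to the residual a term of size $O(k^2)$ on a set of length $O(k^{-2/3})$, which is $O(k^{-1/3})$ in $L_t^1L^2$.

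This defines $\tilde u$. Its part of order $k$ does not depend on $y$, which gives $M'$. At $\tau=0$ and $\tau=\pm1$, we have $B_0=0$, and the other boundary corrections are $o(1)$ in $L^2$. Hence (15) and (16) hold. ∎

*Proof of Theorem 1(i) for $p=3$.* The function $\mu-\mu^3$ vanishes nowhere. We can therefore choose $g\in C_c^\infty(0,1)$ so that
$$\mathcal Mu_0+\frac\lambda3(\mu-\mu^3)g\tag{25}$$
is as close to $u_1$ in $L^2$ as we wish. Let $g_0\in C_c^\infty(0,1)$ equal one on the support of $g$. For even $J$, set
$$h=\Big(\frac2{3J^2}\Big)^{1/3}\Big(g_0\sum_{J\le|m|<3J/2}e^{im\theta}+g\sum_{2J\le|m|<3J}e^{im\theta}\Big).$$
Three of these frequencies sum to zero only if two come from the first band, with equal signs, and one comes from the second. There are $\frac32J^2$ such ordered triples, so $\langle h^3\rangle=g$.

Lemma 6 applies to $h$ and to $\mu h$, with $M$ independent of $J$. Let $\alpha_-,\beta_-$ belong to $h$, and let $\alpha_+,\beta_+$ belong to $\mu h$. Take $y\in C^\infty[0,1]$ close in $L^2$ to
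$$y_*=\frac\lambda3g+\frac{u_0-\beta_-}{\alpha_-}.$$
We perform three moves.

1. Follow the packet $(h,y)$ over its negative times. By (16), it starts near $u_0$. By Lemma 4, the state arrives near $kh_\theta(x,kx)+y$.
2. Apply Lemma 5. The state arrives near $k\mu h_\theta(x,kx)+\mathcal My$.
3. Follow the packet $(\mu h,\mathcal My)$ over its positive times. By Lemma 4, the state arrives near
$$\alpha_+\Big(\mathcal My_*-\frac\lambda3\mu^3g\Big)+\beta_+.\tag{26}$$

By (14), the function (26) tends to (25) in $L^2$ as $J\to\infty$. We fix $J$ first, which fixes the constants in Lemma 4. We then choose $y$, then $k$, and last the wave of Lemma 5. The final error and the total duration can both be made arbitrarily small.

It remains to arrive at the prescribed time $T$. Fix a maneuver, shorter than $T/2$, from $0$ to a state near $u_1$. By Lemma 4 with $k=1$, it tolerates a small $L^2$ error in its initial state. Steer $u_0$ very close to $0$ in a time less than $T/2$. Then wait with zero input, which keeps the state small by Lemma 4 with $\tilde u=0$, and finish with the fixed maneuver. ∎

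### D. From approximate to exact control

The local step follows Rosier [10]. We need it in a norm that controls $L^\infty$, because $p$ is arbitrary.

**Lemma 7.** *Assume (6), and let $T>0$. Every $u_0\in H_0^1$ that is small enough in $Y$ can be steered to $0$ in time $T$. If $p=3$, smallness in $L^2$ suffices.*

*Proof. Step 1: Smoothing.* Apply zero input. The solution is small in $\mathcal Z$, by (9) and (8), or by Lemma 4 if $p=3$. It is therefore small in $H^1$ at some time before $T/8$. From then on, by (8), it is small in $C_tX_1\cap L_t^2X_2$. Hence $u_t$ is small in $L^2(T/8,T/2;H^{-1})$.

A difference quotient $D$ of $u$ in time solves $D_t=AD+(\alpha D)_x+\beta D$, with $\alpha,\beta$ uniformly bounded. It is small in $H^{-1}$ at some time in $(T/8,T/4)$. By (9) and the singular Gronwall inequality, $D(T/2)$ is small in $L^2$, uniformly in the step. Thus $Au=u_t-N(u)$ is small in $L^2$ at time $T/2$. After renaming the time interval, we may assume that $u_0$ is small in $D(A)$.

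*Step 2: Linear controllability.* Let $\mathcal A_1=\mathcal A+C'(0)\partial_x+R'(0)$, and let $A_1$ be its restriction to $D(A)$. Multiplication by an exponential in $(x,t)$ turns $y_t=\mathcal A_1y$ into $y_t=y_{xxx}+\vartheta y_x$. The semigroup $S_\vartheta$ of this equation is compact, and
$$\|y(0)\|^2=\|S_\vartheta(T)y(0)\|^2+\int_0^Ty_x(1,t)^2dt .$$
By duality and reflection, exact controllability in $L^2$ with inputs in $L^2(0,T)$ is equivalent to $\|S_\vartheta(T)\|<1$.

Suppose this fails. For $0<t\le T$, the spaces $\ker(I-S_\vartheta(t)^*S_\vartheta(t))$ are then nonzero, finite-dimensional and nonincreasing in $t$. They are constant on some interval of $t$, hence invariant under the semigroup. They thus contain an eigenfunction $\phi$ of $\partial_x^3+\vartheta\partial_x$, with imaginary eigenvalue and with $\phi=\phi'=0$ at both ends.

Multiplying its equation by $x\bar\phi$ gives $3\|\phi'\|^2=\vartheta\|\phi\|^2$, so $\vartheta>0$. Rosier [10] shows that $\partial_x^3+\partial_x$ has such an eigenfunction on $(0,L)$ only if $L^2=\frac{4\pi^2}3(j^2+jl+l^2)$ for some integers $j,l\ge1$. With $L=\sqrt\vartheta$, this contradicts (6).

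*Step 3: Regular linear controls.* Let $\mathcal H=H^1(0,T;H_0^1)$. We construct a bounded linear map from $(u_0,f)\in D(A)\times H^1(0,T;L^2)$ to $y\in\mathcal H$ such that
$$y_t=\mathcal A_1y+f,\qquad y(0)=u_0,\qquad y(T)=0.\tag{27}$$
By Step 2, some nonzero input $v_*$ steers the linear system from $0$ to $0$. Its Laplace transform is nonzero at some large real $\alpha$. After multiplying all functions by $e^{-\alpha t}$, we may assume that $A_1$ is invertible and $\int v_*\ne0$.

Choose an input $\dot v\in L^2$ that steers $w_t=\mathcal A_1w+f_t$ from $A_1u_0+f(0)$ to $f(T)$. It can be chosen linearly and boundedly in the data. Adding a multiple of $v_*$, we arrange that $\int\dot v=0$. By (7), $w\in\mathcal Z$.

The function $y=u_0+\int_0^tw$ lies in $\mathcal H$ and solves the equation in (27). We have $\mathcal A_1y(T)=w(T)-f(T)=0$ and $y_x(0,T)=\int\dot v=0$. Hence $y(T)\in\ker A_1=\{0\}$.

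*Step 4: Fixed point.* Let $N_1(u)=N(u)-C'(0)u_x-R'(0)u$. Then
$$\partial_tN_1(u)=C''(u)u_tu_x+\big(C'(u)-C'(0)\big)u_{xt}+\big(R'(u)-R'(0)\big)u_t,$$
so $\|N_1(u)\|_{H^1_tL^2}=o(\|u\|_{\mathcal H})$ as $u\to0$. The map $N_1$ is weakly sequentially continuous, because weak convergence in $\mathcal H$ implies uniform convergence.

For small $u_0$, solving (27) with $f=N_1(u)$ maps a small closed ball of $\mathcal H$ into itself. The Schauder-Tychonoff theorem gives a fixed point. By the equation, it lies in $L^2_tH^3$, so it is a trajectory from $u_0$ to $0$. ∎

*Proof of Theorem 1(ii).* Combine Lemma 7 with Theorem 2 if $p\neq3$, and with part (i) if $p=3$. Every state can then be steered to $0$ in time $T/2$.

The substitution $(x,t)\mapsto(1-x,T-t)$ maps trajectories of (3) to trajectories of the equation with $(\epsilon,R)$ replaced by $(-\epsilon,-R)$. That equation also satisfies Assumption 1 and (6). Steer it from $u_1(1-x)$ to $0$ in time $T/2$. Undoing the substitution gives a trajectory of (3) from $0$ to $u_1$ on $[T/2,T]$. We concatenate the two trajectories. ∎

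### E. Even reaction

We prove Proposition 1 by the test function method [7], [17]. Replacing $u$ by $-u$ if necessary, we take $\lambda>0$. Let $\Psi=(x(1-x))^n$ with $n$ large, and let $I=\int\Psi u$. Then
$$\dot I=\int_0^1\big(R(u)\Psi-C(u)\Psi'+u(\epsilon\Psi''-\Psi''')\big).$$
For large $n$, Young's inequality bounds the last two terms of the integrand by $\frac\lambda4|u|^p\Psi+K$. Also, $R(u)\ge\frac\lambda2|u|^p-K$. By Jensen's inequality,
$$\dot I\ge\frac\lambda4\int_0^1|u|^p\Psi-K\ge\kappa|I|^p-K,\qquad\kappa>0.\tag{28}$$
The constants do not depend on the input. If $I(0)$ is large enough, $I$ becomes infinite before time $T$. ∎

**Remark 1.** Inequality (28) uses no boundary condition, so further boundary inputs would not help.

**Remark 2.** The input must sit at the end where fast waves enter. For $\delta<0$, reflection gives the same results with the input $u_x(1,t)$.

## III. Example

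We return to (2), with $\epsilon,\lambda>0$, and add dispersion:
$$u_t=\delta u_{xxx}+\epsilon u_{xx}-(u^2)_x+\lambda u^3.\tag{29}$$
Assumption 1 holds with $p=3$, and (6) holds because $C'(0)=0$. By Theorem 1, for every $\delta>0$ the input in (4) steers any state of $H_0^1$ exactly to any other, in any time.

The dispersion cannot be omitted. Let $\delta=0$ and $2\epsilon\lambda\le1$, a range that contains the values $\epsilon=0.0002$ and $\lambda=0.01$ used in [1]. The equation $\lambda\beta^2-2\beta+2\epsilon=0$ has a root $\beta>0$, and $-\beta/x$ is a steady state of (2).

Consider a bounded classical solution with $u_0\ge0$, $u(1,t)=0$, and any input at $x=0$. By comparison, $u\ge-\beta/x$. Hence $u^3\ge|u|^3-2\beta^3/x^3$, and (28) follows as before. Large nonnegative states of (2) therefore blow up under every input. For (29) with any $\delta>0$, the same states can be brought to rest as quickly as desired.

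## IV. Conclusion

With a dispersive term, one Neumann input controls CRD PDEs globally and in any time, provided the reaction dominates the convection and is asymptotically an odd power, with polynomial nonlinearities in the cubic case. The control is exact under Rosier's condition, and approximate without it. A dominant even power makes blow-up unavoidable for some states.

The inputs we construct are large, highly oscillatory and open-loop, and we give no bound on their cost. Turning them into a continuous feedback remains open. So do exact controllability at the values excluded by (6), non-polynomial reactions of cubic growth, and reactions of exponential growth.
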